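# Trust-Region Stochastic Optimization with a Lagged Radius: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine how a trust-region method that accepts every step behaves when its radius is computed from old gradient norms. The question comes from the TR-SVR algorithm of Zheng [1]. As printed, that algorithm sets the radius of iteration $s+1$ from the gradient norm of iteration $s$. Its analysis, and the later method of Fang, Zheng and Lavaei [2], use a radius proportional to the *current* norm instead. The difference matters, because a lagged radius can force a long step from an almost stationary point and so increase the objective.

Suppose the gradient is $L$-Lipschitz and the radius is $\alpha$ times the gradient norm seen $\tau$ iterations earlier. We prove three groups of results.

**A square-root law.** For steps along the exact negative gradient, the convergence threshold for $\alpha L$ is exactly $1$ when $\tau=1$. For $\tau\ge5$ it lies between
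$$\frac{2}{\sqrt{\tau+5}}\qquad\text{and}\qquad\frac{2}{\sqrt\tau-2}.$$
The loss is caused by non-convexity: on convex functions, $\alpha L<1$ suffices for every lag (Theorem 5.9). More generally, let the radius be the maximum of past gradient norms weighted by $\alpha_0\ge\alpha_1\ge\cdots$. The threshold is then $L^2\sum_j\alpha_j^2=4$, up to an error $O(L\alpha_0)$ (Theorems 5.6 and 5.8).

**Convergence of lagged TR-SVR.** A bound on $\sum_j\alpha_j^2$ also gives convergence with variance-reduced gradients, the three-case radius rule of [1], and arbitrary bounded Hessian approximations. The cost is $O(N+N^{2/3}\sqrt{\tau+1}\,\epsilon^{-2})$ component gradients (Theorem 5.4). The factor $\sqrt\tau$ in the iteration count cannot be improved.

**A benefit of the lag.** In the parameter range analyzed in [1, 2], the Newton step never fits in the trust region. With exact derivatives, a lag can give both global convergence and eventual Newton steps. For minimizers with curvature at least $L/\kappa$, the least such lag is $\Theta(\kappa^2)$ (Theorem 5.11). Weights proportional to $1/(j+1)$ give both properties for every $\kappa$, with no loss in the order of the global rate.

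The sharp constants and the local results concern exact gradients. We do not claim that the dependence on $N$ is optimal.

## 2 Literature Review

The gradient estimator in TR-SVR is that of SVRG, due to Johnson and Zhang [3]. Reddi et al. [4] proved its $O(N+N^{2/3}\epsilon^{-2})$ complexity on non-convex sums. The three-case rule goes back to Curtis, Scheinberg and Shi [5], and Curtis and Shi [6] added second-order models. The closest result to ours is [2], which attains the SVRG complexity with sample-dependent Hessians. In all of these analyses, the radius or step length is determined by the current gradient estimate.

Radii with memory are standard when a ratio test can reject a bad step [7]. Rieussec and Bastin [8] give a general theory in that setting, including gradient-scaled radii. Grapiglia and Stella [9] and Gratton, Jerad and Toint [10] avoid function values by adapting a scaling factor from the gradient history. The rules studied here have fixed parameters and no acceptance test, and a large past gradient enlarges the radius.

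Delay has mostly been studied for the whole gradient vector [11, 12]. A fixed delay $\tau$ then requires $\alpha L=O(1/\tau)$, even on a scalar quadratic [13]. Gradient methods with retards [14] reuse old step-size multipliers on quadratics. We know of no earlier threshold for a current direction combined with a delayed length.

Three of our tools are borrowed. Inequality (4) below is the smooth interpolation inequality used in performance estimation [15]. Building univariate examples by interpolating prescribed data follows Cartis, Gould and Toint [16]. The constant $\tau^\tau/(\tau+1)^{\tau+1}$ in Theorem 5.10, and the ratio argument producing it, come from the oscillation theory of delay difference equations [17].

## 3 Algorithm

### 3.1 Problem Description

The problem is
$$\min_{x\in\mathbb R^n}f(x)=\frac1N\sum_{i=1}^Nf_i(x),$$
and the goal is a point with $\mathbb E\|\nabla f(x)\|^2\le\epsilon^2$. Inner iteration $s$ of outer iteration $k$ has index $t=kS+s$. With $\bar g_t$ the gradient estimate, write
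$$g_t=\nabla f(x_t),\qquad r_t=\|g_t\|,\qquad \bar r_t=\|\bar g_t\|,\qquad e_t=\|\bar g_t-g_t\|.$$
For $t<0$, set $r_t=\bar r_t=r_0$ and $e_t=0$. We write $u_+=\max\{u,0\}$, and call a function $L$-smooth if its gradient is $L$-Lipschitz.

### 3.2 Algorithm Description

**Algorithm 1 (TR-SVR with a general radius rule).** Given $x_0$, a batch size $b$ and an inner-loop length $S$, do the following for $t=kS+s=0,1,2,\dots$, where $0\le s<S$.

1. If $s=0$, compute the full gradient $g_{kS}$.
2. Draw a batch $I_t$ of size $b$ and set
$$\bar g_t=g_{kS}+\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{kS})\big).$$
3. Compute the radius $\Delta_t$ from $\bar r_0,\dots,\bar r_t$.
4. Choose a symmetric $H_t$ and a step $p_t$ with $\|p_t\|\le\Delta_t$ and
$$\bar g_t^Tp_t+\tfrac12p_t^TH_tp_t\le-\bar r_t\Delta_t+\tfrac12\|H_t\|\Delta_t^2.\tag{1}$$
5. Set $x_{t+1}=x_t+p_t$.

Condition (1) is the decrease condition of [1]. Both the Cauchy point and the exact subproblem solution satisfy it.

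We consider two families of rules. For $\eta_1\ge\eta_2>0$, the **lag rule** is
$$\Delta_t=\alpha\,\varphi(\bar r_{t-\tau}),\qquad
\varphi(r)=\begin{cases}\eta_1r,&r<1/\eta_1,\\1,&1/\eta_1\le r\le1/\eta_2,\\\eta_2r,&r>1/\eta_2.\end{cases}$$
The case $\tau=1$ is the update printed in [1]. We apply it at every iteration, to the variance-reduced estimate, starting from $\Delta_0=\alpha\varphi(r_0)$. The **linear lag rule** is the case $\eta_1=\eta_2=1$.

For weights $\alpha_0\ge\alpha_1\ge\dots\ge0$ with $\alpha_0>0$, the **max rule** is
$$\Delta_t=\max_{0\le j\le t}\alpha_j\bar r_{t-j}.$$
For example, $\alpha_j=\alpha\xi^j$ gives $\Delta_t=\max\{\alpha\bar r_t,\xi\Delta_{t-1}\}$, which limits how fast the radius can shrink.

When $S=1$, we have $\bar g_t=g_t$. Two versions of this deterministic case will be used. Both stop if $g_t=0$.

- In the **gradient version**, $H_t=0$ and $p_t=-\Delta_tg_t/r_t$.
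- In the **Newton version**, $f$ is $C^2$, $H_t=\nabla^2f(x_t)$, and $p_t$ minimizes the left side of (1) over the trust region.

A rule is **safe** for a version if the method stops or $r_t\to0$, for every starting point and every $L$-smooth objective that is bounded below, in any dimension. In proofs about these versions we may assume the method does not stop.

If all $f_i$ equal $f$, then $\bar g_t=g_t$ for every $b$ and $S$. Our counterexamples therefore apply to Algorithm 1 with any batch size and inner-loop length.

## 4 Assumptions

**Assumption 4.1.** Each $f_i$ is $L$-smooth on $\mathbb R^n$, and $F:=f(x_0)-\inf f$ is finite.

**Assumption 4.2.** The batch $I_t$ is uniform, with or without replacement, and independent of the past.

**Assumption 4.3.** We have $\|H_t\|\le K$ for all $t$. The matrix $H_t$ may depend on $I_t$.

**Assumption 4.4.** There are weights $\alpha_0\ge\alpha_1\ge\dots\ge0$, an integer $\tau\ge0$ and a number $\beta\in(0,\alpha_0]$ such that
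$$\beta\,\bar r_{t-\tau}\le\Delta_t\le\max_{0\le j\le t}\alpha_j\bar r_{t-j}\qquad\text{for all }t\ge0.$$

We use the constants
$$A=\Big(\sum_{j\ge0}\alpha_j^2\Big)^{1/2},\qquad \nu=\frac{S-1}{\sqrt b},\qquad \Lambda=L+2K+4\nu L.$$
The lag rule satisfies Assumption 4.4 with $\beta=\alpha\eta_2$ and $\alpha_j=\alpha\eta_1\mathbf 1\{j\le\tau\}$, so that $A=\alpha\eta_1\sqrt{\tau+1}$. The max rule satisfies it with $\tau=0$ and $\beta=\alpha_0$.

## 5 Convergence Analysis

An old gradient norm gives too large a radius only if the norm has since fallen. A fall in the norm requires movement, and that movement contributes to the first-order decrease $\sum_tr_t\Delta_t$. The analysis compares this decrease with the damage done by the oversized steps that follow.

### 5.1 Trust-Region Subproblem Properties

**Lemma 5.1 (One-Step Bounds).** Under Assumptions 4.1 and 4.3,
$$f(x_{t+1})-f(x_t)\le-r_t\Delta_t+2e_t\Delta_t+\tfrac12(L+2K)\Delta_t^2,\tag{2}$$
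$$(r_t^2-r_{t+1}^2)_+\le2Lr_t\Delta_t.\tag{3}$$

*Proof.* Condition (1) gives $\bar g_t^Tp_t\le-\bar r_t\Delta_t+K\Delta_t^2$. Smoothness gives
$$f(x_{t+1})-f(x_t)\le\bar g_t^Tp_t+e_t\Delta_t+\tfrac L2\Delta_t^2.$$
Since $\bar r_t\ge r_t-e_t$, (2) follows. For (3), use $(r_t^2-r_{t+1}^2)_+\le2r_t(r_t-r_{t+1})_+$ and $|r_t-r_{t+1}|\le L\Delta_t$. ∎

**Lemma 5.2 (Memory Bound).** Let the weights $\alpha_j\geq 0$ be nonincreasing. For a nonnegative sequence $(y_t)$, put
$$v_t=(y_t^2-y_{t+1}^2)_+,\qquad c_t=\sum_{i=0}^t\alpha_i^2v_{t-i}.$$
Then $\alpha_j^2(y_{t-j}^2-y_u^2)_+\le c_t$ for $0\le j\le t$ and $u\in\{t,t+1\}$. Moreover, $\sum_{t<T}c_t\le A^2\sum_{t<T}v_t$.

*Proof.* Telescoping gives $(y_{t-j}^2-y_u^2)_+\le\sum_{i=0}^jv_{t-i}$, and $\alpha_j\le\alpha_i$ for $i\le j$. The last claim follows by exchanging the sums. ∎

### 5.2 Variance Reduction Properties

**Lemma 5.3 (Accumulated Variance).** Under Assumptions 4.1 and 4.2,
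$$\mathbb E\sum_{t<T}e_t^2\le\nu^2L^2\,\mathbb E\sum_{t<T}\Delta_t^2.$$

*Proof.* Let $t=kS+s$. Given the past, $\bar g_t-g_t$ is a centered sample mean of $b$ vectors, each of norm at most $L\|x_t-x_{kS}\|$. Hence, as in [1, Lemma 5.1],
$$\mathbb Ee_t^2\le\frac{L^2}b\,\mathbb E\|x_t-x_{kS}\|^2\le\frac{L^2s}b\sum_{u=kS}^{t-1}\mathbb E\Delta_u^2.$$
Sum over $t$ and use $\sum_{s<S}s\le(S-1)^2$. ∎

### 5.3 Expected Decrease Properties

**Theorem 5.4 (Global Convergence).** Suppose Assumptions 4.1–4.4 hold and $A\le1/(4\Lambda)$. Then
$$\sum_{t\ge0}\mathbb E\min\{r_t,r_{t-\tau}\}^2\le\frac{5F}\beta,\qquad \sum_{t\ge0}\mathbb Er_t^2\le\Big(\frac5\beta+4L\tau\Big)F.$$
In particular, $r_t\to0$ almost surely.

*Proof.* Fix $T$ and put
$$P=\mathbb E\sum_{t<T}r_t\Delta_t,\qquad Q=\mathbb E\sum_{t<T}\Delta_t^2.$$
Both are finite, because by induction each $x_t$ and $\Delta_t$ has a deterministic bound. Summing (2), and using Cauchy–Schwarz and Lemma 5.3, gives
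$$P\le F+2\nu LQ+\tfrac12(L+2K)Q=F+\tfrac12\Lambda Q.$$

Next apply Lemma 5.2 with $y_t=r_t$. We have $\bar r_{t-j}\le r_t+(r_{t-j}-r_t)_++e_{t-j}$, and $(u-w)_+^2\le(u^2-w^2)_+$ for $u,w\ge0$. Assumption 4.4 therefore yields
$$\Delta_t\le\alpha_0r_t+\sqrt{c_t}+\Big(\sum_{j=0}^t\alpha_j^2e_{t-j}^2\Big)^{1/2}.$$
Multiply by $\Delta_t$, sum and take expectations. By Cauchy–Schwarz, (3), and Lemmas 5.2 and 5.3,
$$Q\le AP+\sqrt{2LA^2PQ}+A\nu LQ\le(1+2LA)AP+\big(\tfrac14+A\nu L\big)Q.$$
Since $LA\le1/4$ and $A\nu L\le1/16$, we obtain $Q\le3AP$. Thus $P\le F+\frac38P$, that is, $P\le8F/5$.

Let $m_t=\min\{r_t,r_{t-\tau}\}$. Then
$$m_t^2\le m_t(\bar r_{t-\tau}+e_{t-\tau})\le r_t\Delta_t/\beta+\tfrac12m_t^2+\tfrac12e_{t-\tau}^2.$$
Also $\nu^2L^2Q\le3(A\nu L)^2P/A\le P/\beta$. Hence $\mathbb E\sum_{t<T}m_t^2\le3P/\beta\le5F/\beta$.

Finally, $r_{t-\tau}^2=m_t^2+(r_{t-\tau}^2-r_t^2)_+$. By telescoping and (3), the last terms have expected sum at most $2L\tau P\le4L\tau F$. Let $T\to\infty$. ∎

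To obtain a complexity bound, take $b=\lceil N^{2/3}\rceil$ and $S=\lceil N^{1/3}\rceil$, so that $\Lambda\le5L+2K$. Draw $t<T$ uniformly and return whichever of $x_t$ and $x_{(t-\tau)_+}$ has the smaller full gradient. For the lag rule with $A=1/(4\Lambda)$, it suffices to take
$$T\ge20\,\frac{\eta_1}{\eta_2}\,\sqrt{\tau+1}\;\frac{\Lambda F}{\epsilon^2}.$$
For the max rule with $\alpha_j=1/(6\Lambda(j+1))$, it suffices to take $T\ge30\Lambda F/\epsilon^2$. In both cases the cost is $O(N+N^{2/3}T)$ component gradients.

### 5.4 Sharp Decrease Properties

In the lemmas and proofs of Sections 5.4 and 5.5 we normalize $L=1$. This replaces $f$ by $f/L$ and the parameters by $a=L\alpha$ and $a_j=L\alpha_j$, and leaves the iterates unchanged. Define
$$W(x,D)=f(x)-\tfrac12\|\nabla f(x)\|^2+\tfrac14\big(D-\|\nabla f(x)\|\big)_+^2.$$
Since $f(x)-\frac12\|\nabla f(x)\|^2\ge f(x-\nabla f(x))$, we have $W\ge\inf f$ and $r_0^2\le2F$.

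**Lemma 5.5 (Sharp One-Step Decrease).** Let $g=\nabla f(x)$, $r=\|g\|>0$ and $0\le\Delta\le D$. Put $x'=x-\Delta g/r$ and $r'=\|\nabla f(x')\|$. Then
$$W(x',D)-W(x,D)\le\tfrac14D^2\,\mathbf 1\{r'<D\}-\big(r'^2-\max\{r,D\}^2\big)_+.$$

*Proof.* Let $p=x'-x$. The function $h=\frac12\|\cdot\|^2-f$ is convex and $2$-smooth. By [18, Theorem 2.1.5], $h(x')\ge h(x)+\nabla h(x)^Tp+\frac14\|\nabla h(x')-\nabla h(x)\|^2$. Equivalently,
$$f(x')-f(x)\le g^Tp+\tfrac12\|p\|^2-\tfrac14\|g+p-\nabla f(x')\|^2.\tag{4}$$
With $q=\|g+p\|=|r-\Delta|$, the right side is at most $\frac12(q^2-r^2)-\frac14(q-r')^2$. Therefore
$$\Gamma:=\big(f(x')-\tfrac12r'^2\big)-\big(f(x)-\tfrac12r^2\big)\le\tfrac14q^2+\tfrac12qr'-\tfrac34r'^2.$$
This bound is increasing in $q\ge0$. We also have $|r'-r|\le\Delta$.

*Case $\Delta\le r$.* Here $q\le r-|r'-r|$. If $r'\le r$, then $q\le r'$ and $\Gamma\le0$. If $r'>r$, then $q\le2r-r'$ and $\Gamma\le r^2-r'^2$. So $\Gamma\le-(r'^2-r^2)_+$. The claim follows because $(D-r')_+^2\le D^2\mathbf 1\{r'<D\}$.

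*Case $\Delta>r$.* Here $q\le D-r$, so
$$W(x',D)-W(x,D)\le\tfrac12(D-r)r'-\tfrac34r'^2+\tfrac14(D-r')_+^2.$$
If $r'<D$, the right side is at most $\frac14D^2-\frac12r'^2$. If $r'\ge D$, use $r\ge r'-D$ to bound it by $Dr'-\frac54r'^2\le D^2-r'^2$. ∎

**Theorem 5.6 (Sharp Sufficient Condition).** If $L^2A^2<4-4L^2\alpha_0^2$, then every rule satisfying Assumption 4.4 is safe for the gradient version. Moreover,
$$\sum_tr_t\Delta_t\le\frac{8F}{1-\theta},\qquad\text{where }\theta=\frac{L^2A^2}{4(1-L^2\alpha_0^2)}<1.$$

*Proof.* We replace $r_t$ by an envelope that ignores oscillations below the scale of the radius. Define
$$z_0=r_0,\qquad D_t=\max_{0\le j\le t}a_jz_{t-j},\qquad z_{t+1}=\max\{r_{t+1},D_t\}.$$
Then $z_t\ge r_t$, so $\Delta_t\le D_t$. The weights are nonincreasing and $a_0<1$, so $D_{t+1}\le\max\{a_0r_{t+1},D_t\}$. Hence
$$D_{t+1}>r_{t+1}\quad\Longrightarrow\quad D_{t+1}\le D_t.\tag{5}$$
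Together with $D_0\le r_0$, this shows that $z_t\ge\max\{r_t,D_t\}$ and $W(x_{t+1},D_{t+1})\le W(x_{t+1},D_t)$. Lemma 5.5 now gives
$$W(x_{t+1},D_{t+1})-W(x_t,D_t)\le\tfrac14D_t^2\,\mathbf 1\{r_{t+1}<D_t\}-(z_{t+1}^2-z_t^2)_+.$$

Fix $T$. Let $\mathcal B=\{t<T:r_{t+1}<D_t\}$ and $B=\sum_{t\in\mathcal B}D_t^2$. Summing the last inequality gives
$$\sum_{t<T}(z_{t+1}^2-z_t^2)_+\le F-\tfrac12r_0^2+\tfrac14B.$$
The total fall of $z_t^2$ exceeds its total rise by at most $r_0^2$. Therefore
$$V:=\sum_{t<T}(z_t^2-z_{t+1}^2)_+\le2F+\tfrac14B.$$

Apply Lemma 5.2 with $y_t=z_t$ and $u=t+1$. For $t\in\mathcal B$ we have $z_{t+1}=D_t$, so $D_t^2\le a_0^2D_t^2+c_t$. Summing gives $B\le4\theta V\le8\theta F+\theta B$. Thus $B\le8\theta F/(1-\theta)$.

By (2) with $e_t=K=0$,
$$f(x_{t+1})-f(x_t)\le-\tfrac12r_t\Delta_t+\tfrac12\Delta_t^2\,\mathbf 1\{\Delta_t>r_t\}.$$
If $\Delta_t>r_t$, then $t\ge1$, and (5) gives $r_t<\Delta_t\le D_{t-1}$. So $t-1\in\mathcal B$, and
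$$\sum_{t<T}r_t\Delta_t\le2F+B\le\frac{8F}{1-\theta}.$$

By (3), the total fall of $r_t^2$ is finite, so $r_t$ has a limit in $[0,\infty]$. The lower bound in Assumption 4.4 gives $\sum_tr_tr_{t-\tau}<\infty$, so the limit is $0$. ∎

### 5.5 Non-Convergence Properties

The counterexamples rest on the following balance. Lowering the gradient norm from $1$ to nearly $0$ and raising it again can be done while $f$ decreases by only about $1$. In between, each step of length $\Delta$ can increase $f$ by nearly $\Delta^2/4$.

**Lemma 5.7 (Realization).** Let $(r_t)$ and $(\Delta_t)$ be bounded positive sequences with $\inf_t\Delta_t>0$ and $\delta_t:=|r_{t+1}-r_t|<\Delta_t$. Put
$$\gamma_t=\tfrac14(\Delta_t-\delta_t)^2-\tfrac12|r_{t+1}^2-r_t^2|-(\Delta_t-\delta_t)\min\{r_t,r_{t+1}\}.\tag{6}$$
Suppose the partial sums of $(\gamma_t)$ are bounded below. Then there is a $1$-smooth $f\in C^\infty(\mathbb R)$, bounded below, on which both versions, run from $x_0=0$ with radii $\Delta_t$, have gradient norms $r_t$.

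*Proof.* Let $x_t=\sum_{u<t}\Delta_u$. On $[x_t,x_{t+1}]$ consider
$$h(x)=\min\{-r_t+(x-x_t),\ -r_{t+1}+(x_{t+1}-x)\}.$$
Its graph consists of a ramp of width $\delta_t$ between the heights $-r_t$ and $-r_{t+1}$, and a symmetric tent of width $\Delta_t-\delta_t$ based at height $-\min\{r_t,r_{t+1}\}$. Its integral is therefore $\gamma_t$.

Since $\delta_t<\Delta_t$, we can make the same construction on a slightly shorter interval, extend it by constants, and mollify. This gives a smooth $1$-Lipschitz function that equals $-r_t$ near $x_t$, equals $-r_{t+1}$ near $x_{t+1}$, and has integral at least $\gamma_t-2^{-t}$.

Join these pieces, extend by $-r_0$ on $(-\infty,0]$, and let $f$ be the primitive with $f(0)=0$. The values $f(x_t)$ are bounded below, $f'$ and $\Delta_t$ are bounded, and $f\ge0$ on $(-\infty,0]$. So $f$ is bounded below. Since $f'(x_t)=-r_t$ and $f''(x_t)=0$, both versions move from $x_t$ to $x_{t+1}$. ∎

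**Theorem 5.8 (Matching Necessary Condition).** If $L^2A^2>4+6L\alpha_0$, then the max rule is not safe for either version.

*Proof.* Choose $J$ with $\sum_{j<J}a_j^2>4+6a_0$, and let $\varepsilon,\sigma\in(0,1)$. We construct $(r_t)$ in cycles, each starting from the value $1$, with $\Delta_t$ given by the max rule.

- For the first $J$ steps of a cycle, set $r_{t+1}=\max\{r_t-\sigma\Delta_t,\varepsilon\}$.
- Then set $r_{t+1}=\min\{r_t+\sigma\Delta_t,1\}$ until the value $1$ is reached.

We have $a_0\varepsilon\le\Delta_t\le a_0$ and $\delta_t<\Delta_t$, and the cycles have bounded length. We bound the three terms of (6) over one cycle.

At step $j<J$ of the cycle, $\Delta_t\ge a_j$, so $(\Delta_t-\delta_t)^2\ge a_j^2-2a_0\delta_t$. These $\delta_t$ sum to at most $1$. The first terms thus total at least $\frac14\sum_{j<J}a_j^2-\frac12a_0$.

The second terms subtract at most $1$.

The third terms subtract at most $2(1/\sigma-1)$ on the steps with $\delta_t=\sigma\Delta_t$. They subtract at most $Ja_0\varepsilon$ on the steps truncated at $\varepsilon$, and at most $a_0$ on the last step.

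The sum of $\gamma_t$ over a cycle is therefore at least
$$\frac14\Big(\sum_{j<J}a_j^2-4-6a_0\Big)-2\Big(\frac1\sigma-1\Big)-Ja_0\varepsilon.$$
This is positive for $\sigma$ near $1$ and $\varepsilon$ small. Lemma 5.7 gives an objective on which $r_t\ge\varepsilon$ for all $t$. ∎

We now turn to the linear lag rule. Replacing $(f,\alpha)$ by $(cf,\alpha/c)$ with $c<1$ leaves the iterates of both versions unchanged. So if one value of $\alpha$ is not safe, neither is any larger value. Let $a^*(\tau)$ be the supremum of the values $\alpha L$ that are safe for the gradient version.

**Theorem 5.9 (Square-Root Law).** The following hold for the linear lag rule.

(a) $a^*(\tau)\ge2/\sqrt{\tau+5}$ for every $\tau$.

(b) If $\tau\ge5$ and $\alpha L\ge2/(\sqrt\tau-2)$, the rule is not safe for either version. Hence $a^*(\tau)=2/\sqrt\tau+O(1/\tau)$.

(c) $a^*(1)=1$.

(d) If $f$ is also convex and $\alpha L<1$, then for every $\tau$ the gradient version stops or has $r_t\to0$.

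*Proof.* (a) Apply Theorem 5.6 with $A^2=(\tau+1)\alpha^2$ and $\alpha_0=\alpha$.

(b) Let $s_m=1/\sin(\pi/(4m+2))$. Then $s_0=1$ and $s_m\ge(4m+2)/\pi>m+\frac12$. Also $s_{m+1}-s_m\le4/\pi<3/2$, because $1/\sin x-1/x$ is increasing on $(0,\pi/2]$.

Take the largest $m$ with $s_m\le\sqrt\tau-\frac12$. Then $m<\tau$ and $s_m>\sqrt\tau-2$. Put
$$\omega=\frac\pi{2m+1},\qquad a=2\sin\frac\omega2=\frac2{s_m}<\frac2{\sqrt\tau-2}.$$
It suffices to show that this $a$ is not safe.

Define a sequence $(\rho_t)_{t\in\mathbb Z}$ of period $2\tau+1$ by
$$(\rho_j,\ \rho_{\tau+1+j})=\begin{cases}\big(\cos j\omega,\ \sin(j+\frac12)\omega\big),&0\le j\le m,\\(0,\ 1),&m<j\le\tau.\end{cases}$$
Note that $\rho_m=\rho_{\tau+1}=a/2$ and $\rho_{\tau+1+m}=1$. The sum-to-product formulas give the following values over one period.

| $t$ | $a\rho_{t-\tau}$ | $\lvert\rho_{t+1}-\rho_t\rvert$ |
|---|---|---|
| $0\le t<m$ | $a\sin(t+\frac12)\omega$ | $a\sin(t+\frac12)\omega$ |
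| $t=m$ or $t=\tau$ | $a$ | $a/2$ |
| $m<t<\tau$ | $a$ | $0$ |
| $\tau<t\le\tau+m$ | $a\cos(t-\tau)\omega$ | $a\cos(t-\tau)\omega$ |
| $\tau+m<t\le2\tau$ | $0$ | $0$ |

Evaluate (6) with $r_t=\rho_t$ and $\Delta_t=a\rho_{t-\tau}$. The third term always vanishes: either $\Delta_t=\delta_t$, or $m\le t\le\tau$ and the minimum is $0$. The second terms total $-1$. The sum over a period is thus
$$\frac{a^2}4\Big(\tau-m-\frac12\Big)-1=\frac{\tau-m-\frac12-s_m^2}{s_m^2}.$$
It is positive because $m+\frac12+s_m^2<s_m+s_m^2<\tau$.

Now take $r_t=\rho_t+\varepsilon$ for $t\ge0$. The lag rule gives $\Delta_t=a(\rho_{t-\tau}+\varepsilon)$ for $t\ge\tau$, and $\Delta_t=a(1+\varepsilon)$ for $t<\tau$. In both cases $\Delta_t>\delta_t$. By continuity, the sum of (6) over a period after time $\tau$ stays positive for small $\varepsilon>0$. Lemma 5.7 gives the counterexample.

(c) Let $a<1$. From $|r_t-r_{t-1}|\le ar_{t-2}$ we get $2r_tr_{t-1}\ge r_t^2+r_{t-1}^2-a^2r_{t-2}^2$. Then (2) yields
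$$f(x_{t+1})-f(x_t)\le-\frac a2\big[r_t^2+(1-a)r_{t-1}^2-a^2r_{t-2}^2\big].$$
Summing over $t\le T$ gives $(1-a)(2+a)\sum_{t<T}r_t^2\le2F/a+2r_0^2$, so $r_t\to0$.

Let $a>1$ and $\varepsilon=(a-1)/(a+1)$. Take $f'$ piecewise linear through the points
$$(-a,-1),\qquad(0,-\varepsilon),\qquad(a(1-\varepsilon),1),\qquad(a,1-\varepsilon),$$
and constant on each side of $[-a,a]$. The slopes are $(1-\varepsilon)/a$, $1$ and $-1/a$, so $f$ is $1$-smooth. It is also bounded below. From $x_0=-a$, the iterates enter the cycle $0,\ a,\ a(1-\varepsilon),\ 0,\dots$, on which $r_t\ge\varepsilon$.

(d) For convex $1$-smooth $f$, co-coercivity [18, Theorem 2.1.5] reads $\|g_{t+1}-g_t-\frac12p_t\|\le\frac12\Delta_t$. Hence
$$r_{t+1}\le|r_t-\tfrac12\Delta_t|+\tfrac12\Delta_t\le\max\{r_t,\Delta_t\}.$$
So $\max_{0\le j\le\tau}r_{t-j}$ is nonincreasing. Suppose its limit $M$ is positive. Since $a<1$, there is $M'<M$ with $\Delta_t\le M'$ for all large $t$.

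If $r_t<M$ at such a time, all later norms are at most $\max\{r_t,M'\}<M$, which is impossible. Thus eventually $r_t\ge M$ and $aM\le\Delta_t\le r_t$. By (2), each step then lowers $f$ by at least $aM^2/2$, contradicting $\inf f>-\infty$. ∎

Part (b) also applies to the three-case rule, with $\alpha\eta_1$ in place of $\alpha$. Indeed, the rescaling $c^2f(x/c)$ with $c$ small puts every $r_t$ below $1/\eta_1$.

Part (b) further shows that the iteration count after Theorem 5.4 has the right order in $\tau$ and $\epsilon$. Let $\epsilon^2\le LF/4$. Take $f'=-2\epsilon$ on $(-\infty,F/(4\epsilon)]$ and $f''=L$ beyond that, so that $f(0)-\inf f\le F$. Starting at $0$, steps have length at most $2\alpha\epsilon$ while the iterate is in the linear part. For $\tau\ge5$, every safe $\alpha$ therefore needs at least
$$\frac F{8\alpha\epsilon^2}\ge\frac{(\sqrt\tau-2)LF}{16\,\epsilon^2}$$
iterations to reach a point with gradient norm at most $\epsilon$.

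### 5.6 Local Convergence Properties

A safe radius that depends only on the current gradient norm cannot admit Newton steps at all ill-conditioned minimizers. Lemma 5.7 with constant $r_t$ shows that such a rule needs $\Delta_t\le4r_t/L$. On $f(x)=\mu x^2/2$, the Newton step has length $r_t/\mu$, which is too long when $\mu<L/4$.

A lag removes this obstruction. For $\tau\ge1$, put
$$\chi_\tau=\frac{\tau^\tau}{(\tau+1)^{\tau+1}},\qquad\text{so that}\qquad\frac1{e(\tau+1)}\le\chi_\tau\le\frac1{2(\tau+1)}.$$

**Theorem 5.10 (Newton Threshold).** In (a) and (b), suppose the Newton version generates an infinite sequence converging to a stationary point $x^*$ with $\nabla^2f(x^*)\succeq\mu I$, where $\mu>0$.

(a) For the linear lag rule with $\tau\ge1$ and $\alpha\mu>\chi_\tau$, we have $p_t=-H_t^{-1}g_t$ for all large $t$, and $r_{t+1}/r_t\to0$.

(b) The same conclusion holds for the max rule with $\alpha_j=\alpha_0/(j+1)$, for every $\alpha_0>0$.

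(c) For the linear lag rule with $\alpha\mu\le\chi_\tau$, no Newton step is ever taken on $f(x)=\mu x^2/2$ from $x_0\ne0$, and $r_{t+1}\ge\frac\tau{\tau+1}r_t$ for all $t$.

*Proof.* Fix $\mu'\in(0,\mu)$. In (a) and (b), continuity of the Hessian gives $g_{t+1}=g_t+H_tp_t+o(\|p_t\|)$ and $H_t\succeq(\mu-o(1))I$. For large $t$, the Newton step is therefore taken whenever $r_t\le\mu'\Delta_t$. Along Newton steps, $r_{t+1}=o(r_t)$.

For any other step, the subproblem's optimality conditions [7] give $(H_t+\lambda I)p_t=-g_t$ with $\lambda>0$ and $\|p_t\|=\Delta_t$. Then $r_t\ge(\mu-o(1)+\lambda)\Delta_t$ and $r_{t+1}\le(\lambda+o(1))\Delta_t$. So, for large $t$,
$$r_{t+1}\le r_t-\mu'\Delta_t.\tag{7}$$
In particular, $r_t$ is eventually decreasing.

(a) Choose $\mu'$ with $\alpha\mu'>\chi_\tau$. If a sufficiently late step $t$ is a Newton step, then
$$r_{t+1}\le\alpha\mu'r_t\le\alpha\mu'r_{t+1-\tau}=\mu'\Delta_{t+1}.$$
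The next step is then a Newton step too, and by induction so are all later ones.

Otherwise (7) holds for all large $t$. The ratios $q_t=r_{t+1}/r_t$ then lie in $(0,1)$ and satisfy
$$q_{t-\tau}\cdots q_{t-1}(1-q_t)\ge\alpha\mu'.$$
Let $q=\limsup q_t$ and pass to a subsequence with $q_t\to q$. This gives $q^\tau(1-q)\ge\alpha\mu'>\chi_\tau$. That is impossible, because $\chi_\tau$ is the maximum of $q^\tau(1-q)$ on $[0,1]$.

(b) Since $\Delta_t\ge\alpha_0r_t$, both kinds of step eventually reduce $r_t$ by a fixed factor. So $r_t$ decays geometrically, while $\Delta_t\ge\alpha_0r_0/(t+1)$. Hence $r_t\le\mu'\Delta_t$ for all large $t$.

(c) Let $q=\tau/(\tau+1)$ and assume $r_{u+1}\ge qr_u$ for all $u<t$, which holds at $t=0$. Then
$$\mu\Delta_t\le\chi_\tau q^{-\tau}r_t=(1-q)r_t<r_t.$$
So the Newton step does not fit, and $r_{t+1}=r_t-\mu\Delta_t\ge qr_t$. The claim follows by induction. ∎

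**Theorem 5.11 (Least Lag for Global and Superlinear Convergence).** For $\kappa\ge1$, let $\tau(\kappa)$ be the least $\tau\ge1$ for which some $\alpha$ gives the linear lag rule both of the following properties.

1. It is safe for the Newton version.
2. On $L$-smooth objectives, every infinite run converging to a stationary point with $\nabla^2f(x^*)\succeq(L/\kappa)I$ eventually takes only Newton steps.

Then, as $\kappa\to\infty$,
$$(1-o(1))\frac{\kappa^2}{4e^2}\le\tau(\kappa)\le36\kappa^2.$$
The max rule with $\alpha_j=1/(18L(j+1))$ has both properties for every $\kappa$.

*Proof.* In the Newton version we may take $K=L$ and $\nu=0$, so $\Lambda=3L$. Let $\tau=\lfloor36\kappa^2\rfloor$ and $\alpha=1/(12L\sqrt{\tau+1})$. Theorem 5.4 gives property 1. Since
$$\frac{\alpha L}\kappa>\frac1{2(\tau+1)}\ge\chi_\tau,$$
Theorem 5.10(a) gives property 2.

Conversely, property 2 and Theorem 5.10(c) force $\alpha L>\kappa/(e(\tau+1))$. Property 1 forces $\alpha L\le4$, by Lemma 5.7 with constant $r_t$. Hence $\tau(\kappa)\to\infty$. Once $\tau\ge5$, Theorem 5.9(b) gives
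$$\kappa<\frac{2e(\tau+1)}{\sqrt\tau-2},$$
which is the stated lower bound.

For the max rule, $A=\pi/(18\sqrt6\,L)<1/(12L)$. Theorems 5.4 and 5.10(b) then give the two properties. ∎
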